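# A noise threshold for learning the principal component of finitely dependent quantum states

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest eigenvalue of a noisy many-body state is typically exponentially small. Accurate tomography then need not reveal its eigenvector, the principal component. We ask when this vector can still be learned. We consider states in which regions are uncorrelated unless they are adjacent in a graph of degree $\Delta$, and in which each site has infidelity at most $p$ with a known pure state. Outputs of noisy shallow circuits take this form once the ideal circuit is undone. For $270p(\Delta+1)^2<1$, we prove that the principal component has a constant relative gap and is determined by small marginals. At fixed local parameters, it can be learned from polynomially many local randomized measurements. On a chain, below a smaller constant noise level, we obtain it as a matrix-product state in polynomial time. The threshold is optimal up to a constant factor: on graphs built from expanders, with $p=O(\Delta^{-2})$, the gap can close and learning can require exponentially many copies. Classical distributions, in contrast, keep their gap up to $p$ of order $1/\Delta$.

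---

Purification-based error mitigation replaces a noisy state $\rho=\sum_a\Lambda_a|\psi_a^\rho\rangle\langle\psi_a^\rho|$, with $\Lambda_0\ge\Lambda_1\ge\dots$, by its principal component $|\psi_0^\rho\rangle$ [1–4]. Votto *et al.* recently carried this out on 96 qubits [5]. They learned a matrix-product operator (MPO) from classical shadows [6] and computed its leading eigenvector. For their shallowest circuit, this vector had fidelity above 90% with the ideal state, although its eigenvalue was below $10^{-2}$.

Why should the data determine this vector at all? At fixed noise, $\Lambda_0$ typically decays exponentially with the system size $N$, and eigenvector perturbation theory requires errors smaller than $\Lambda_0$. The difficulty is real. Consider
$$\rho_\pm=(1-2^{-N})\,\mathbb I/2^N+2^{-N}|\pm\rangle\langle\pm|^{\otimes N}.$$
These are MPOs of bond dimension two, with $\Lambda_1<\Lambda_0/2$, that obey the approximate factorization conditions (AFC) of Refs. [5,7]. Their trace distance is $2^{-N}$, and the max fidelity used in Ref. [5] is at least $1-2^{-N}$. Yet their principal components are orthogonal.

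In this Letter, we show that a strict light cone and weak local noise remove this difficulty. We also determine, up to a constant factor, how weak the noise must be on graphs of a given degree.

Earlier guarantees are of three kinds. General methods for accessing the principal component have a cost that grows polynomially with $1/\Lambda_0$ [1–3], or assume $\Lambda_0>1/2$ [8]. Learning algorithms for structured states control a trace distance or an additive fidelity error [9,10], which the example above shows to be insufficient. Finally, localized virtual purification [11] replaces $\rho$ by a marginal. Its guarantees concern Gibbs states under clustering assumptions, and gapped ground states under global depolarization, with an additional analysis of local noise at small error rates. To our knowledge, none of these results learns the full principal component of a correlated noisy state when $\Lambda_0=e^{-\Theta(N)}$.

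Our proofs adapt the 2-tree expansion that Liu, Wang, Yin, Zhang and Zhou developed for the counting Lovász local lemma [12]. They are given in the Supplemental Materials.

*Setting*—Let $G$ be a graph on a set $V$ of $N$ sites, with degrees at most $\Delta\ge1$. Each site has a finite-dimensional Hilbert space and a reference vector $|0\rangle$. We write $P_j=|0\rangle\langle0|_j$, $Q_j=\mathbb I-P_j$ and $|\mathbf 0\rangle=|0\rangle^{\otimes N}$. Two sets of vertices are *separated* if they are disjoint and no edge joins them.

For $p>0$, let $\mathcal S(G,p)$ be the set of states such that

- (*i*) $\rho_{AB}=\rho_A\otimes\rho_B$ for all separated $A,B$;
- (*ii*) $\mathrm{tr}[\rho Q_j]\le p$ for all $j$.

Condition (*i*) is finite dependence. The control parameter is
$$\theta=270\,p\,(\Delta+1)^2. \tag{1}$$

We call the noise *stochastic* if, in addition, $\rho=\mathbb E[\rho_\omega]$ for a random state $\rho_\omega$, and there are fault events $E_j$ with the following properties. Each has probability at most $p$, the families of events on separated sets are independent, and $Q_j\rho_\omega=0$ unless $E_j$ occurs.

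*Spectral gap and locality*—Our first result holds for every $N$ and all local dimensions.

**Theorem 1.** *Let $\rho\in\mathcal S(G,p)$ with $\theta<1$.*

*(a) The largest eigenvalue is simple, and $\Lambda_1\le\sqrt\theta\,\Lambda_0$.*

*(b) One has $|\langle\mathbf 0|\psi_0^\rho\rangle|^2\ge(1-6p)^N$. For stochastic noise, $|\langle\mathbf 0|\psi_0^\rho\rangle|^2\ge(1-6p^2)^N$.*

*(c) Let $O$ act on $A$, with $\|O\|\le1$, and let $X$ contain all sites within distance $2k+2$ of $A$. For every integer $n\ge2$,*
$$\left|\frac{\mathrm{tr}[O\rho^n]}{\mathrm{tr}[\rho^n]}-\frac{\mathrm{tr}[O\rho_X^n]}{\mathrm{tr}[\rho_X^n]}\right|\le2\cdot7^{|A|}\theta^k. \tag{2}$$
*In particular, the same bound holds for the principal components of $\rho$ and $\rho_X$.*

Part (b) shows that taking the principal component squares a stochastic error rate. The power is optimal: for a product of states $(1-p)|0\rangle\langle0|+p|+\rangle\langle+|$, the infidelity per site drops from $p/2$ to $p^2/4+O(p^3)$. Quadratic suppression is expected from perturbation theory [2], and Koczor bounded the mismatch in terms of global spectral data [4]. Here the hypotheses are local, and $pN$ may be arbitrarily large. Part (c) justifies localized virtual purification uniformly in the number of copies.

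The proof treats $\mathrm{tr}[\rho^n]$ as a network with one cell for each site and replica. Resetting a site to $|0\rangle$ can change a single replica by order $\sqrt p$. Inside the trace, however, an excitation that leaves one replica must enter the next, so the change is of order $p$. This gain produces the threshold $\Delta^{-2}$, where the direct estimate would give $\Delta^{-4}$.

A relative gap is also known for positive operators whose generating polynomial has no zeros in a polydisc of radius larger than one [13]. Our hypotheses do not imply this property. A counterexample is $(1-p)|\mathbf0\rangle\langle\mathbf0|+p|+\rangle\langle+|^{\otimes(\Delta+1)}$ on a large clique, with $p$ of order $\Delta^{-2}$.

The expansion also yields AFC. Let $\rho,\sigma\in\mathcal S(G,p)$ with $\theta<1$, and put $\Omega_S=\mathrm{tr}[\rho_S\sigma_S]$. For disjoint regions $A,B,C$ with $\mathrm{dist}(A,C)>2k$,
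$$\left|\ln\frac{\Omega_{ABC}\,\Omega_B}{\Omega_{AB}\,\Omega_{BC}}\right|\le|A|\,\theta^k. \tag{3}$$
Reference [5] leaves the verification of AFC open. When (*i*) is promised, Eq. (3) gives a sufficient test that uses only single-site data.

*Learning protocol*—The next result is an eigenvector perturbation bound with no factor $1/\Lambda_0$. Define
$$\delta_k=(1-\theta)\,[1440(\Delta+1)^2]^{-k}.$$

**Theorem 2.** *Let $\rho,\sigma\in\mathcal S(G,p)$ with $\theta<1$, and let $k\ge1$. Suppose that $\|\rho_S-\sigma_S\|_1\le\delta\le\delta_k$ for every connected $S$ with $|S|\le(\Delta+1)k$. Then*
$$-\ln|\langle\psi_0^\rho|\psi_0^\sigma\rangle|^2\le N\left[\theta^k+(\delta/\delta_k)^2\right]. \tag{4}$$

To apply it, let the experiment prepare a qubit state $\rho_{\rm exp}=U\rho U^\dagger$. Here $U$ is a known unitary that maps the operators of each site to operators on at most $g$ qubits. Each copy is measured in random single-qubit Pauli bases, and $U$ is undone in post-processing.

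**Theorem 3.** *Fix $\Delta$, $g$ and $p$ with $\theta<1$, and let $G$ and $U$ be known. For every $\rho\in\mathcal S(G,p)$ and $0<\varepsilon<1/2$, the following can be achieved with probability at least $0.99$.*

*(a) A state of fidelity at least $1-\varepsilon$ with $|\psi_0^\rho\rangle$ can be learned from*
$$O\!\left((N/\varepsilon)^{1+\kappa}\log(N/\varepsilon)\right),\qquad\kappa=\frac{O(g\Delta)}{\ln(1/\theta)},$$
*measurements. No bound on the post-processing time is claimed here.*

*(b) With $\mathrm{poly}(N/\varepsilon)$ measurements and arithmetic operations, one can estimate $\Lambda_0$ to relative error $\varepsilon$. The same holds, with additive error, for $\langle\psi_0^\rho|O|\psi_0^\rho\rangle$ when $\|O\|\le1$ and $O$ acts on a connected set of bounded size.*

*(c) If $G$ is a chain and $p\le10^{-8}$, a matrix-product state (MPS) of fidelity at least $1-\varepsilon$ with $|\psi_0^\rho\rangle$ can be computed with $\mathrm{poly}(N/\varepsilon)$ measurements and arithmetic operations.*

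The exponent in (a) tends to one as the noise decreases.

*Optimality of the threshold*—For a classical distribution, the Lovász local lemma [14] makes $\mathbf 0$ the most likely configuration, with $\Lambda_1\le\Lambda_0/\Delta$, whenever $ep(\Delta+1)\le1$. One might therefore expect the square in Eq. (1) to be an artifact. It is necessary, even for separable states.

**Theorem 4.** *There is an absolute constant $c$ such that, for every sufficiently large $\Delta$ and infinitely many $N$, there is a graph $G$ of degree at most $\Delta$ on $N$ qubits for which $\mathcal S(G,c/\Delta^2)$ contains:*

*(a) a separable state with $\Lambda_1/\Lambda_0\ge1-e^{-\Omega(N)}$;*

*(b) two separable states at trace distance $e^{-\Omega(N)}$, whose principal components are unique and have overlap $e^{-\Omega(N)}$.*

*Consequently, learning the principal component in this class to fidelity $0.9$, with probability $2/3$, requires $e^{\Omega(N)}$ copies, even with collective measurements. The constants in $\Omega$ depend on $\Delta$.*

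These states are built from independent hidden bits. Within the sector containing the largest eigenvalue, the bits form a hard-core gas with two ordered phases. The same transition underlies the hardness of approximate counting at $p\sim\Delta^{-2}$ [15]. The most likely string of a classical distribution is blind to this order. Weakly rotated qubits record it in the principal component.

*Application: noisy shallow circuits*—Let $U$ be a nearest-neighbor circuit of depth $D$ on a $d$-dimensional lattice, applied to $|\mathbf 0\rangle$. Suppose that each gate or idle step is replaced by an unknown channel on the same qubits, within diamond distance $\eta$. The errors may be coherent or non-unital.

The state $\rho=U^\dagger\rho_{\rm exp}U$ is produced by $2D$ layers of local channels. Take cubes of side $4D$ as sites. Cubes that do not touch have disjoint backward light cones, so (*i*) holds with $\Delta=3^d-1$. Each light cone contains $O(D^{d+1})$ noisy locations, so (*ii*) holds with $p=O(\eta D^{d+1})$.

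Thus $\theta<1$ whenever $\eta D^{d+1}$ is below a constant depending only on $d$. If each location fails independently with probability at most $\eta$, the noise is stochastic, with $E_j$ the event of a fault in the light cone of $j$.

The dependence on depth is also optimal for the gap. Prepare a GHZ state on $\Theta(D^d)$ qubits and let it dephase for $\Theta(D)$ steps. Then $\Lambda_1/\Lambda_0=(1-x)/(1+x)$ with $x=(1-2\eta)^{\Theta(D^{d+1})}$. This ratio tends to one as $\eta D^{d+1}$ grows.

*Conclusions and outlook*—For finitely dependent states, the worst-case sample complexity of the principal component changes from polynomial to exponential at $p=\Theta(\Delta^{-2})$. Below this scale, an exponentially small eigenvalue is no obstacle to learning its eigenvector.

Our constants are not optimized and do not cover the noise rates of Ref. [5]. We also do not analyze the variational algorithm used there. It remains open to construct the full principal component efficiently throughout the range $\theta<1$, and to replace (*i*) by exponential decay of correlations.

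---

# Supplemental Materials

## A. A local expansion for multiplicative set functions

This section isolates the combinatorial part of the argument. The exploration and its truncation follow Ref. [12]. We prove them in a form that needs no positivity and allows commuting matrices as values.

### 1. Assumptions and recursion

Let $\Gamma$ be a finite graph whose vertices, called cells, have a fixed order. Write $\mathcal N[T]$ for the closed neighborhood of $T$, and assume $|\mathcal N[v]|\le K$ for every cell $v$.

Let $Z$ map subsets of $\Gamma$ to a commutative unital algebra of matrices, equipped with the operator norm, with $Z(\emptyset)=1$. For $T\subseteq B$, define
$$\nabla_TZ(B)=\sum_{J\subseteq T}(-1)^{|J|}Z(B\setminus J).$$
Set $q_0=1/(10K^2)$ and $q=\theta q_0$, where $0<\theta<1$. We assume:

- **(A1)** $Z(C\cup C')=Z(C)Z(C')$ for separated $C,C'$.
- **(A2)** $\|\nabla_TZ(B)\|\le q^{|T|}$ whenever $T$ is an independent set and $T\subseteq B\subseteq\mathcal N[T]$.

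For $v\in C$, we expand $Z(C)-Z(C\setminus v)$ as follows. Start with an accepted set $T=\{v\}$ and a rejected set $R=\emptyset$. At each stage put $B=\mathcal N[T]\cap(C\setminus R)$. If some cell of $C\setminus(B\cup R)$ is adjacent to $B$, take the first such cell $u$ and split
$$\nabla_TZ(C\setminus R)=\nabla_TZ(C\setminus(R\cup u))+\nabla_{T\cup u}Z(C\setminus R).$$
The first branch rejects $u$, and the second accepts it. Along every branch, $T$ stays independent, while $B$ stays connected and never shrinks.

When a branch stops, put $W=B\cup R$. The sets $B$ and $C\setminus W$ are separated. By (A1), the branch contributes $w_TZ(C\setminus W)$, where $w_T=\nabla_TZ(B)$.

Suppose that $|T|=m$. Every cell of $W$ is within distance two of $T$. Hence $|W|\le K^2m$, and $W$ lies within distance $2m$ of $v$. A branch is specified by which of its at most $K^2m$ decisions are acceptances. The number of branches with $|T|=m$ is therefore at most
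$$\binom{K^2m}{m-1}\le(eK^2)^{m-1}.$$

Define $r(C,v)=Z(C)Z(C\setminus v)^{-1}$. Deleting the cells of $W\setminus v$ one at a time gives
$$r(C,v)=1+\sum_Tw_T\prod_{u\in W\setminus v}r(C_u,u)^{-1}. \tag{S1}$$
The sum runs over branches, and $C_u\subseteq C\setminus v$ is the set present just before $u$ is deleted. The truncated recursion is defined by $r_0=1$ and
$$r_k(C,v)=1+\sum_{|T|\le k}w_T\prod_{u\in W\setminus v}r_{k-|T|}(C_u,u)^{-1}. \tag{S2}$$
By induction, $r_k(C,v)$ involves only cells of $C$ within distance $2k$ of $v$. For fixed $K$, it can be evaluated from $e^{O(k)}$ weights with $e^{O(k)}$ operations in the algebra.

### 2. Convergence

**Lemma 1.** *Under (A1) and (A2), every $Z(C)$ is invertible, and*
$$\|r-1\|\le2q,\qquad\|r_k-1\|\le2q,\qquad\|r-r_k\|\le2q\theta^k.$$
*If the weights in (S2) are replaced by arbitrary elements of norm at most $q_0^{|T|}$, then $r_k$ remains defined and analytic in the weights, and $\|r_k-1\|\le2q_0$.*

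*Proof.* Put $y=e/8<0.34$, and note that $(1-2q_0)^{-K^2}\le5/4$.

We induct on $|C|$. The terms of (S1) with $|T|=m$ have total norm at most
$$(eK^2)^{m-1}(5q/4)^m=\tfrac54q\,(y\theta)^{m-1}.$$
These bounds sum to less than $2q$. This proves the first inequality and the invertibility of $Z(C)$.

The same computation, with induction on $k$, bounds $r_k-1$. It also applies with $q_0$ in place of $q$, which proves the last assertion.

The bound on $r-r_k$ holds for $k=0$, and we proceed by induction on $k$. For $m\le k$, corresponding products in (S1) and (S2) have fewer than $K^2m$ factors. They therefore differ by at most $K^2m(5/4)^m\cdot2q\theta^{k-m}$. Adding the terms with $m>k$ gives
$$\|r-r_k\|\le2q\theta^k\left[\frac1e\sum_{m\ge1}my^m+y^k\right]\le2q\theta^k.\qquad\square$$

## B. Replica networks and proof of Theorem 1

We first verify (A1) and (A2) for traces of products of states. We then derive the gap, and finally treat inserted observables.

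### 1. The cost of resetting a cell

Write $\rho^{[S]}=\rho_S\otimes\bigotimes_{j\notin S}P_j$. This state belongs to $\mathcal S(G,p)$ whenever $\rho$ does.

Take $\rho_1,\dots,\rho_n\in\mathcal S(G,p)$ with $n\ge2$, and let $\Gamma=V\times\mathbb Z_n$. Distinct cells $(j,t)$ and $(j',t')$ are adjacent if $j,j'$ are equal or adjacent and $t-t'\in\{0,\pm1\}$. We may take $K=3(\Delta+1)$. With $C_t=\{j:(j,t)\in C\}$, define
$$Z(C)=\mathrm{tr}\big[\rho_1^{[C_1]}\cdots\rho_n^{[C_n]}\big].$$

**Lemma 2.** *This function satisfies (A1) and (A2) with $q=3p$.*

With this choice, $q/q_0$ is the parameter $\theta$ of Eq. (1).

*Proof.* Let $C,C'$ be separated. In each replica, the state factorizes between $C_t$ and $C'_t$. Along the wire of any site $j$, a cell of $C$ and a cell of $C'$ are never consecutive. A rank-one projector $P_j$ lies between them and cuts the wire. The network thus splits into those of $Z(C)$ and $Z(C')$, which proves (A1).

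The difference at the cell $(j,t)$ acts on replica $t$ as the map
$$Y\mapsto Y-P_j\otimes\mathrm{tr}_jY=Q_jY+P_jYQ_j-P_j\otimes\mathrm{tr}_j[Q_jYQ_j].$$
Expand $\nabla_TZ(B)$ accordingly into $3^{|T|}$ terms. For the first type of term, use $Q_j=Q_j^2$ to place a second $Q_j$ on the right of replica $t-1$. For the second type, place a second $Q_j$ on the left of replica $t+1$.

Each cell $(j,t)\in T$ now supplies one left projector, in replica $t$ or $t+1$. It also supplies one right projector, in replica $t-1$ or $t$. Let $I_t$ and $J_t$ be the sets of sites carrying left and right projectors in replica $t$.

Two cells that contribute to the same $I_t$ have replica indices differing by at most one. Since $T$ is independent, their sites are distinct and nonadjacent. The same holds for $J_t$. Thus these sets are independent in $G$, and
$$\sum_t|I_t|=\sum_t|J_t|=|T|.$$

Write $Q_I=\prod_{j\in I}Q_j$. The $t$-th factor in the trace is obtained from $Q_{I_t}\rho_t^{[B_t]}Q_{J_t}$ by resetting sites and multiplying by projectors. The added projectors commute with these operations, because $(j,t)\in T$ implies $(j,t\pm1)\notin T$. None of the operations increases the trace norm.

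For any $\sigma\in\mathcal S(G,p)$ and independent sets $I,J$, the Cauchy–Schwarz inequality and (*i*), (*ii*) give
$$\|Q_I\sigma Q_J\|_1\le\sqrt{\mathrm{tr}[Q_I\sigma]\,\mathrm{tr}[Q_J\sigma]}\le p^{(|I|+|J|)/2}. \tag{S3}$$
Since $|\mathrm{tr}\prod_tY_t|\le\prod_t\|Y_t\|_1$, each of the $3^{|T|}$ terms has modulus at most $p^{|T|}$. $\square$

Adding a replica that is always empty shows that Lemma 2 also covers the *open network*
$$\langle\mathbf0|\rho_1^{[C_1]}\cdots\rho_n^{[C_n]}|\mathbf0\rangle,$$
in which replicas $1$ and $n$ are not joined.

For scalar ratios, Lemma 1 and $q\le1/360$ imply
$$|\ln r-\ln r_k|\le3q\theta^k\le\theta^k/4. \tag{S4}$$

Equation (3) follows at once. Take two replicas, $\rho$ and $\sigma$. Both $\Omega_{ABC}/\Omega_{BC}$ and $\Omega_{AB}/\Omega_B$ are products of $2|A|$ ratios, obtained by deleting the cells over $A$. Their truncations $r_k$ coincide, because they do not reach the region $C$. Applying (S4) to all $4|A|$ ratios gives the bound.

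### 2. Spectral gap

Let $\Phi$ be the set of product unit vectors with $|\langle0|\phi_j\rangle|^2\ge1-p$ at every site. These vectors span the Hilbert space, and their projectors belong to $\mathcal S(G,p)$.

For $\chi,\phi\in\Phi$, consider the open network made of $|\chi\rangle\langle\chi|$, then $n$ copies of $\rho$, then $|\phi\rangle\langle\phi|$. Deleting its first replica shows that $\langle\mathbf0|\rho^n|\phi\rangle\ne0$ and
$$\langle\mathbf0|\chi\rangle\langle\chi|x_\phi\rangle=\prod_{j=1}^Nr^{(j)},\qquad|x_\phi\rangle=\frac{\rho^n|\phi\rangle}{\langle\mathbf0|\rho^n|\phi\rangle}.$$
Here $r^{(j)}$ is the ratio associated with the $j$-th deletion.

For $k=\lfloor n/2\rfloor$, the truncations $r_k^{(j)}$ do not reach the last replica, so they do not depend on $\phi$. Let $\chi$ run over a fixed basis contained in $\Phi$. Lemma 1 gives
$$\|x_\phi\|=O(1),\qquad\|x_\phi-x_{\phi'}\|=O(\theta^{n/2})$$
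for $\phi,\phi'\in\Phi$. The constants may depend on the system, but not on $n$.

Using $|\langle\mathbf0|\rho^n|\phi\rangle|\le\Lambda_0^n$, we obtain for the antisymmetric tensor product
$$\|\rho^n\phi\wedge\rho^n\phi'\|=O(\Lambda_0^{2n}\theta^{n/2}).$$
The vector $\psi_0^\rho\wedge\psi_1^\rho$ is a fixed linear combination of vectors $\phi\wedge\phi'$. Hence $(\Lambda_0\Lambda_1)^n=O(\Lambda_0^{2n}\theta^{n/2})$. Taking $n$-th roots and letting $n\to\infty$ proves Theorem 1(a).

### 3. Local observables

Assume $A\ne\emptyset$, and define
$$Z_O(C)=\mathrm{tr}\big[O\rho^{[C_1]}\cdots\rho^{[C_n]}\big],\qquad B_0=\mathcal N[A\times\{n,1\}].$$
Run the exploration on $C=\Gamma$, starting from $T=R=\emptyset$ and using $B=B_0\cup(\mathcal N[T]\setminus R)$. Since $O$ is attached only to cells of $B_0$, the network factorizes as before. We obtain
$$\frac{\mathrm{tr}[O\rho^n]}{\mathrm{tr}[\rho^n]}=\sum_T\nabla_TZ_O(B)\prod_{u\in W}r(C_u,u)^{-1}, \tag{S5}$$
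where the cells of $W$ are now deleted successively from $\Gamma$.

The set $T$ avoids $B_0$. Any projector moved between replicas $n$ and $1$ therefore commutes with $O$. The proof of Lemma 2 then gives $|\nabla_TZ_O(B)|\le q^{|T|}$.

We have $|\mathcal N[B_0]|\le6(\Delta^2+1)|A|\le K^2|A|$. For $|T|=m$, it follows that $|W|\le K^2(|A|+m)$. The number of such branches is at most
$$\binom{K^2(|A|+m)}{m}\le K^{2m}e^{|A|+m}.$$
Their total contribution to (S5) has modulus at most
$$(5e/4)^{|A|}(y\theta)^m. \tag{S6}$$

Now truncate (S5) by keeping $m\le k$ and replacing $r$ by $r_{k-m}$. We estimate the error as in Lemma 1, using $2qK^2/(1-2q)\le1/4$. It is at most
$$(5e/4)^{|A|}\theta^k\left[\frac14\sum_{m\ge0}(|A|+m)y^m+\sum_{m\ge1}y^m\right]\le2|A|(5e/4)^{|A|}\theta^k\le7^{|A|}\theta^k. \tag{S7}$$

The truncated expression involves only sites within distance $2k+2$ of $A$. It is therefore the same for $\rho$ and $\rho^{[X]}$. This proves Eq. (2). The limit $n\to\infty$, together with part (a), completes Theorem 1(c).

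### 4. Fidelity with the reference state

Let $\Pi_j=\prod_{i<j}P_i$. The function $Z_{\Pi_j}$ itself satisfies (A1) and (A2). Indeed, the inserted projectors only cut wires, and they commute with every $Q_i$.

We apply (S5) to this network with the further insertion $O=Q_j$. Writing $Q_j=Q_j^2$, we place one projector on the left of replica $1$ and one on the right of replica $n$.

Since $T$ avoids $B_0$, the site $j$ is separated from $I_t\cup J_t$ for $t=1,n$. By (S3), each of these two replicas gains a factor $\sqrt p$. Summing (S6) with $|A|=1$ gives
$$\frac{\mathrm{tr}[\Pi_jQ_j\rho^n]}{\mathrm{tr}[\Pi_j\rho^n]}\le\frac{5e/4}{1-y}\,p\le6p. \tag{S8}$$

For stochastic noise there is a stronger estimate. If $I,J$ are independent sets and $j$ is separated from $I\cup J$, then
$$\|Q_jQ_I\rho^{[S]}Q_J\|_1\le\Pr\Big[E_j\cap\bigcap_{i\in I\cup J}E_i\Big]\le p\cdot p^{\max(|I|,|J|)}\le p\cdot p^{(|I|+|J|)/2}.$$
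The same holds with $Q_j$ on the right. Each of the two replicas now gains a factor $p$, so (S8) holds with $6p^2$.

Since $\Pi_{j+1}=\Pi_j-\Pi_jQ_j$, multiplying over $j$ gives
$$\frac{\langle\mathbf0|\rho^n|\mathbf0\rangle}{\mathrm{tr}[\rho^n]}\ge(1-6p)^N,$$
or $(1-6p^2)^N$ for stochastic noise. The limit $n\to\infty$ proves Theorem 1(b).

## C. Stability and statistical errors

We now prove Theorems 2 and 3. Both follow from the analyticity of the truncated recursion in the marginals.

### 1. Perturbing the marginals

A weight $w_T$ with $1\le|T|=m\le k$ is a signed sum of $2^m$ networks, each with at most $3m$ nonempty replicas. All the marginals involved lie within the projection of $B$ onto $V$. This projection is connected and has at most $(\Delta+1)m$ sites.

Replace each of these marginals by an arbitrary operator that differs from it by at most $s\le1$ in trace norm. The weight changes by at most
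$$2^m[(1+s)^{3m}-1]\le16^ms. \tag{S9}$$

Note that $\delta_k=(1-\theta)(q_0/16)^k$. For $s\le\delta_k$, the new weight has modulus at most
$$q^m+(1-\theta)q_0^m\le q_0^m.$$
By Lemma 1, $r_k$ is analytic throughout this range, with $|r_k-1|\le2q_0$ and $|\ln r_k|\le3q_0$. The perturbed marginals need not be positive or mutually consistent.

In particular, let $\hat r_k$ be computed from estimates with errors at most $\delta\le\delta_k$. Interpolate linearly between the true and estimated marginals, with a complex parameter $|z|\le\delta_k/\delta$. The Schwarz lemma gives
$$|\hat r_k-r_k|\le4q_0\,\delta/\delta_k. \tag{S10}$$

### 2. Proof of Theorem 2

By Theorem 1(b), we may choose phases so that both principal components have positive overlap with $|\mathbf0\rangle$. For $\alpha,\beta\in\{\rho,\sigma\}$, Theorem 1(a) gives
$$Y_n(\alpha,\beta):=\frac{\langle\mathbf0|\alpha^n\beta^n|\mathbf0\rangle}{\langle\mathbf0|\alpha^n|\mathbf0\rangle\langle\mathbf0|\beta^{n-1}|\mathbf0\rangle}\longrightarrow\frac{\Lambda_0(\beta)\,\langle\psi_0^\alpha|\psi_0^\beta\rangle}{\langle\mathbf0|\psi_0^\alpha\rangle\langle\mathbf0|\psi_0^\beta\rangle}.$$
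Consequently,
$$|\langle\psi_0^\rho|\psi_0^\sigma\rangle|^2=\lim_{n\to\infty}\frac{Y_n(\rho,\sigma)Y_n(\sigma,\rho)}{Y_n(\rho,\rho)Y_n(\sigma,\sigma)}. \tag{S11}$$

Each $Y_n$ is a product of $N$ ratios $r^{(j)}$, obtained by deleting the first $\beta$ replica from the open network. By (S4), truncating all $4N$ ratios changes the logarithm of the quotient in (S11) by at most $N\theta^k$.

Let $f_j(z,z')=\ln r_k^{(j)}$, evaluated at
$$\alpha=\rho+z(\sigma-\rho),\qquad\beta=\rho+z'(\sigma-\rho).$$
This function is analytic and bounded by $3q_0$ for $|z|,|z'|\le\delta_k/\delta$. The mixed difference
$$F_j(z,z')=f_j(z,z')-f_j(z,0)-f_j(0,z')+f_j(0,0)$$
vanishes on both axes and is bounded by $12q_0\le1$. The Schwarz lemma in each variable gives $|F_j(1,1)|\le(\delta/\delta_k)^2$.

The logarithm of the truncated quotient is $-\sum_jF_j(1,1)$. All bounds are uniform in $n$, so Eq. (4) follows. $\square$

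### 3. Proof of Theorem 3(a) and (b)

The shadow estimator of a Pauli string on $s$ qubits is unbiased and bounded by $3^s$ [6]. Apply Hoeffding's inequality and a union bound over the $4^s$ strings. This shows that $2^{O(s)}\delta^{-2}\log(2/\zeta)$ measurements estimate an $s$-qubit marginal to error $\delta$ in trace norm, except with probability $\zeta$.

The marginal $\rho_S$ is obtained from a marginal of $\rho_{\rm exp}$ on at most $g|S|$ qubits, with no increase in error. There are at most $N(e\Delta)^{s}$ connected sets of $s$ sites. Hence
$$e^{O(g\Delta k)}\,\delta^{-2}\log(2N) \tag{S12}$$
measurements give all the marginals of Theorem 2 to error $\delta/2$, with probability at least $0.99$.

For (a), choose
$$k=\left\lceil\frac{\ln(2N/\varepsilon)}{\ln(1/\theta)}\right\rceil,\qquad\delta=\delta_k\sqrt{\frac{\varepsilon}{2N}}.$$
Select any $\sigma\in\mathcal S(G,p)$ whose marginals lie within $\delta/2$ of the estimates, and output $|\psi_0^\sigma\rangle$. Such a state exists, since $\rho$ qualifies. By Theorem 2, the fidelity is at least $e^{-\varepsilon}\ge1-\varepsilon$. Substituting in (S12) gives the stated number of measurements.

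For (b), use
$$\Lambda_0=\lim_{n\to\infty}\frac{\langle\mathbf0|\rho^n|\mathbf0\rangle}{\langle\mathbf0|\rho^{n-1}|\mathbf0\rangle}.$$
The quotient is a product of $N$ ratios at the first replica, whose truncations do not depend on $n$ once $n>2k$. By (S4) and (S10), their estimates give $\ln\Lambda_0$ to error $O(N\theta^k+N\delta/\delta_k)$. It suffices to take $k=O(\log(N/\varepsilon))$ and an inverse-polynomial $\delta$. Each weight involves $O(k)$ sites, so the computation takes $Ne^{O(k)}$ operations.

For an observable, use the truncation of (S5). For large $n$ it does not depend on $n$, if the replicas are ordered by their signed distance from the insertion. Its error is bounded by (S7).

The weights containing $O$ involve at most $3m+4$ replicas, and a connected set of at most $(\Delta+1)(|A|+m)$ sites. As in (S9), they stay below $17q_0^m$ under perturbations of size $\delta_k$. The truncated sum is thus analytic and bounded by a constant in this range, by (S6) with $\theta=1$. The Schwarz lemma bounds its statistical error by $O(\delta/\delta_k)$, and the same choice of parameters suffices. $\square$

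### 4. Proof of Theorem 3(c)

We apply Lemma 1 to a vector-valued network. To multiply vectors, we use the commuting creation operators familiar from Kirkwood–Thomas expansions [16].

Let $\mathcal A$ be the algebra generated by the identity and the operators $|a\rangle\langle0|_j$ with $\langle0|a\rangle=0$. It is commutative, because the product of two such operators on the same site vanishes. The map $Y\mapsto Y|\mathbf0\rangle$ is a linear bijection from $\mathcal A$ to the Hilbert space.

An element supported on $s$ sites is a sum of $2^s$ terms, one for each set of excited sites. These terms create orthogonal vectors from $|\mathbf 0\rangle$, and each has the same norm as the vector it creates. Therefore
$$\|Y\|\le2^{s/2}\,\|Y|\mathbf0\rangle\|. \tag{S13}$$

On the open network, define $Z(C)\in\mathcal A$ by
$$Z(C)|\mathbf0\rangle=\rho^{[C_1]}\cdots\rho^{[C_n]}|\mathbf0\rangle.$$
This element is supported on $C_1$, and the wire-cutting argument gives (A1).

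For (A2), repeat the proof of Lemma 2 without duplicating projectors. Each cell of $T$ supplies at least one projector in its own replica, so
$$\|\nabla_TZ(B)|\mathbf0\rangle\|\le(3\sqrt p)^{|T|}.$$
On a chain, $K=9$ and $|B_1|\le3|T|$. By (S13), (A2) holds with $q=3\sqrt{8p}$. The corresponding parameter is $\theta'=810q$, which is below $0.7$ for $p\le10^{-8}$.

After the first replica is deleted, $Z$ is a nonzero scalar. Hence
$$\rho^n|\mathbf0\rangle\propto\prod_{j=1}^Nr^{(j)}|\mathbf0\rangle,\qquad r^{(j)}\in\mathcal A.$$
The algorithm evaluates (S2) on the estimated marginals and outputs, after normalization,
$$|\hat\psi\rangle=\prod_{j=1}^N\hat r_k^{(j)}|\mathbf0\rangle.$$
This vector does not depend on $n$ once $n>2k$.

By (S13), the constant $16$ in (S9) may now be replaced by $46$. Thus (S10) holds in operator norm, with $(1-\theta')(q_0/46)^k$ in place of $\delta_k$. Choosing $k=O(\log(N/\varepsilon))$ and an inverse-polynomial $\delta$, we ensure that for all $j$ and all $n>2k$,
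$$\big\|\hat r_k^{(j)}(r^{(j)})^{-1}-1\big\|\le\frac{\sqrt\varepsilon}{2N}.$$

All these operators commute. Therefore $|\hat\psi\rangle$ is obtained from $\prod_jr^{(j)}|\mathbf0\rangle$ by applying an operator within $e^{\sqrt\varepsilon/2}-1\le\sqrt\varepsilon$ of the identity. Its fidelity with $\rho^n|\mathbf0\rangle$, after normalization, is at least $1-\varepsilon$. By Theorem 1(a,b), the latter state converges to $|\psi_0^\rho\rangle$.

Finally, $\hat r_k^{(j)}$ acts on the interval $[j-2k,j+2k]$. Multiply these factors in groups of $8k$ consecutive indices. Groups of the same parity have disjoint supports, so $|\hat\psi\rangle$ is created by two layers of operators, each acting on $O(k)$ sites. This is an explicit MPS of bond dimension $e^{O(k)}=\mathrm{poly}(N/\varepsilon)$, computed in polynomial time. $\square$

## D. States above the threshold

This section proves Theorem 4. We show that the hidden variables order, and then that their order rarely changes between consecutive replicas. An exponentially weak bias then selects the principal component. Symbols introduced here are local to this section.

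### 1. Construction

Let $b=\lfloor\Delta/2\rfloor$, $\gamma=10^6$ and $\lambda=\gamma/b$. Take $\Delta$ large enough that $\lambda\le10^{-3}$.

For every sufficiently large even $\nu$, there is a $b$-regular graph on $\nu$ vertices whose nontrivial eigenvalues have modulus at most $3\sqrt b$ [17]. Let $H$ be its bipartite double cover, with sides $L$ and $R$. Exchanging the two copies is an automorphism, which we call the mirror. By the expander mixing lemma, if no edge joins $X\subseteq L$ to $Y\subseteq R$, then
$$|X||Y|\le9\nu^2/b. \tag{S14}$$

Fix $0\le\tau\le10^{-3}$. Put $\lambda_v=\lambda e^\tau$ on $L$ and $\lambda_v=\lambda$ on $R$. Draw a hidden set $h$ by including each vertex independently, with odds $\lambda_v(1+\lambda)\le1.01\lambda$. Given $h$, prepare the following qubits:

- On each vertex $v$, a probe in the state proportional to $|0\rangle+\sqrt\lambda|1\rangle$ if $v\in h$, and in $|0\rangle$ otherwise.
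- On each edge, a flag in $|1\rangle$ if both endpoints belong to $h$, and in $|0\rangle$ otherwise.

Averaging over $h$ gives a separable state $\rho_\tau$ on $N=(b+2)\nu$ qubits. Let $G$ join qubits that depend on a common vertex of $H$. Its degree is $2b\le\Delta$, and (*i*) holds. Each qubit is excited with probability at most $2\lambda^2\le18\gamma^2/\Delta^2$, so we may take $c=18\gamma^2$.

The state is block diagonal in the flags. Up to a common normalization, the block with no raised flag is $WW^{\mathsf T}$, where
$$W(S,h)=\mathbf 1[S\subseteq h]\,\lambda^{|S|/2}\prod_{v\in h}\lambda_v^{1/2}.$$
Here $S$ is the set of excited probes, and both $S$ and $h$ range over independent sets of $H$.

In any other block, let $F$ be the set of endpoints of the raised flags. Every contributing hidden set is the disjoint union of $F$ and an independent set. The norm of this block is thus at most $(1.01\lambda)^{|F|}\|WW^{\mathsf T}\|$, and the principal component lies in the unflagged block.

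The matrix $WW^{\mathsf T}$ is nonnegative and irreducible. Its largest eigenvalue $\Lambda$ is therefore simple. There are positive unit vectors $u,w$ with $Ww=\sqrt\Lambda\,u$ and $W^{\mathsf T}u=\sqrt\Lambda\,w$, and $u$ is the principal component. We study the distribution
$$\Pr(h,S,h')=w_h\,W(S,h)\,W(S,h')\,w_{h'}/\Lambda. \tag{S15}$$
Its marginals are $w_h^2$, $u_S^2$ and $w_{h'}^2$. Given $S$, the sets $h$ and $h'$ are independent and identically distributed.

### 2. Order of the hidden variables

Phase coexistence for the hard-core model on bipartite expanders is well known [18]. We give the short estimate needed here.

Call a vertex *free* in $h$ if it has no neighbor in $h$, and put $\ell=\lceil90\nu/b\rceil$. By (S14), any $\ell$ occupied vertices on one side leave at most $0.1\nu$ free vertices on the other.

Say that $h$ has type $+$ if $|h\cap L|\ge\ell>|h\cap R|$ and at least $0.9\nu$ vertices of $L$ are free. Type $-$ is the mirror image.

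By the Cauchy–Schwarz inequality, $w_h^2\le(1.01\lambda)^{|h|}/\Lambda$. Moreover,
$$\Lambda\ge(WW^{\mathsf T})(\emptyset,\emptyset)\ge(1+\lambda)^\nu\ge e^{0.99\lambda\nu}.$$
For large $\nu$ we also have
$$\Xi:=\sum_{i\le\ell}\binom\nu i(1.01\lambda)^i\le(1.01e\lambda\nu/\ell)^\ell\le\gamma^{91\lambda\nu/\gamma}\le e^{0.01\lambda\nu}.$$

We sum $(1.01\lambda)^{|h|}$ over the independent sets that have no type. There are three cases.

1. Both sides have fewer than $\ell$ occupied vertices. The sum is at most $\Xi^2$.
2. Both sides have at least $\ell$. Choosing $\ell$ on each side confines the rest of $h$ to $0.2\nu$ vertices. The sum is at most $\Xi^2e^{0.202\lambda\nu}$.
3. Exactly one side has at least $\ell$, and this side has fewer than $0.9\nu$ free vertices. Choosing the other side first, we bound the sum by $2\Xi e^{0.909\lambda\nu}$.

Hence $h$ has a type except with probability $4e^{-0.07\lambda\nu}$.

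### 3. Persistence of the order between replicas

By power iteration, (S15) is the limit as $m\to\infty$ of the law of $(h_m,S_m,h_{m+1})$ in a path
$$h_1,S_1,h_2,\dots,S_{2m-1},h_{2m}.$$
Here each $h_t$ is an independent set and $S_t\subseteq h_t\cap h_{t+1}$. The weight of the path is
$$\prod_t\lambda^{|S_t|}\prod_t\prod_{v\in h_t}\lambda_v.$$

Condition on the entire history of $R$. The histories of the vertices in $L$ are then independent. A vertex $v\in L$ can belong to $S_m$ only if it is free in both $h_m$ and $h_{m+1}$.

Let $a_t$ and $a'_t$ be the total weights of its histories up to $h_t$, with $v\notin h_t$ and $v\in h_t$ respectively. If $v$ is free at time $t+1$, then
$$a_{t+1}=a_t+a'_t,\qquad a'_{t+1}=\lambda_v\,[a_t+(1+\lambda)a'_t].$$
Thus $a'_{t+1}/a_{t+1}$ lies in $[\lambda_v,\lambda_v(1+\lambda)]$. The same holds when time is reversed.

A vertex that is free at both middle times therefore belongs to $S_m$ with probability
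$$\frac{\lambda\beta\beta'}{(1+\beta)(1+\beta')+\lambda\beta\beta'},\qquad\beta,\beta'\in[\lambda_v,\lambda_v(1+\lambda)].$$
This probability lies between $0.99\lambda^3$ and $1.01\lambda^3$.

Let $f_L$ count the vertices of $L$ that are free in both $h$ and $h'$. Hoeffding's inequality gives
$$\big||S\cap L|-\lambda^3f_L\big|\le0.02\lambda^3\nu,$$
except with probability $e^{-\Omega(\nu)}$. The same holds for $R$. These bounds are uniform in $m$ and $\tau$, so they apply to (S15). Outside the exceptional event:

- If $h,h'$ both have type $+$, then $f_L\ge0.8\nu$ and $f_R\le0.1\nu$. Hence $|S\cap L|\ge0.78\lambda^3\nu$ and $|S\cap R|\le0.12\lambda^3\nu$. The mirror statement holds for type $-$.
- If they have opposite types, then $f_L,f_R\le0.1\nu$. Hence $|S|\le0.24\lambda^3\nu$, and we call such an $S$ *small*.

Given $S$, let $x_\pm$ be the probabilities of the two types. Since $2x_+x_-\le x_+^2+x_-^2$,
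$$\Pr(\text{opposite types},\ S\text{ small})\le\Pr(\text{equal types},\ S\text{ small})\le e^{-\Omega(\nu)}.$$

We conclude that there is a number $\zeta=e^{-\Omega(\nu)}$, independent of $\tau$, with the following property. Except with probability $\zeta$, the sets $h,h'$ have the same type, and this type is the sign of $|S\cap L|-|S\cap R|$.

### 4. Proof of Theorem 4

Let $M=W^{\mathsf T}W$, and let $w_\pm$ be the restrictions of $w$ to the two types.

For $\tau=0$, the vector $w$ is mirror symmetric. Then $w_+-w_-$ is orthogonal to $w$ and has norm at most one. By (S15),
$$(w_+-w_-)^{\mathsf T}M(w_+-w_-)\ge\Lambda(1-2\zeta).$$
Since $M$ and $WW^{\mathsf T}$ have the same nonzero spectrum, $\Lambda_1/\Lambda_0\ge1-2\zeta$. This proves (a).

Now take $\tau=\sqrt\zeta$, and put $\mu=\|w_-\|^2$. By (S15),
$$w_-^{\mathsf T}Mw_-\ge\Lambda(\mu-\zeta).$$
The entry $M(h,h')$ depends on $\tau$ through the factor $e^{\tau(|h\cap L|+|h'\cap L|)/2}$. Mirroring two sets of type $-$ therefore multiplies it by at least $e^\tau$. Using the mirror image of $w_-$ as a trial vector gives
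$$\Lambda\mu\ge e^\tau\Lambda(\mu-\zeta),\qquad\text{so}\qquad\mu\le\frac{\zeta}{1-e^{-\tau}}\le2\sqrt\zeta.$$

The principal component of $\rho_\tau$ thus has weight at least $1-3\sqrt\zeta$ on configurations with $|S\cap L|>|S\cap R|$. The mirrored state $\rho'_\tau$ belongs to the same class, and its principal component has the same weight on the opposite inequality. Their overlap is $O(\zeta^{1/4})$.

On the other hand, the two hidden distributions differ by $O(\tau)$ at each vertex. Hence $\|\rho_\tau-\rho'_\tau\|_1=O(\nu\sqrt\zeta)$. This proves (b).

For large $N$, no state has fidelity $0.9$ with both principal components. A successful learner therefore distinguishes $\rho_\tau$ from $\rho'_\tau$. Trace distance is subadditive under tensor products, so this requires $e^{\Omega(N)}$ copies. $\square$

### 5. Comparison with classical distributions

Let $\rho\in\mathcal S(G,p)$ be diagonal in a product basis containing $|\mathbf0\rangle$, with $\Delta\ge2$ and $ep(\Delta+1)\le1$. The Lovász local lemma [14], in its conditional form, states that a site is excited with probability at most $1/(\Delta+1)$, given that any set of other sites is unexcited.

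By (*i*) and (*ii*), a configuration with site $j$ excited has probability at most
$$p\,\Pr(\text{no excitation outside }\mathcal N[j])\le p\Big(1+\frac1\Delta\Big)^{\Delta+1}\Pr(\mathbf0)\le\frac{\Pr(\mathbf0)}\Delta.$$
Hence $|\mathbf0\rangle$ is the principal component, and $\Lambda_1\le\Lambda_0/\Delta$.
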